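# Smoothed Analysis of Sample Average Approximation for Expected Value Constrained Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst case, the sample average approximation (SAA) of an expected value constraint needs order $\epsilon^{-2}$ scenarios to reach accuracy $\epsilon$. We show that the optimization model needs only order $\epsilon^{-1}$ scenarios when the linear coefficients and right-hand side of the constraint carry a small Gaussian perturbation, and the sampled right-hand side is calibrated by evaluating a few candidates on separate, larger samples. With a prescribed probability over the perturbation and the samples, the solution is exactly feasible and costs no more than the optimum of the problem tightened by $\epsilon$, whenever that problem is feasible. The decision set is any compact set, the objective is any continuous function, and the sampling noise is Lipschitz with a square integrable modulus. For subsets of the unit ball, large dimension, small $\epsilon$ and fixed confidence, the bound is optimal up to a constant factor. We also obtain statistical lower bounds that have no duality gap, and treat conditional value-at-risk (CVaR) constraints with uniformly Lipschitz or Gaussian linear losses.

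*Key words:* Sample average approximation; Expected value constraint; Smoothed analysis; Isolation lemma; Validation scheme; Conditional value-at-risk

## 1 Introduction

This paper concerns the problem

$$v(q):=\min_{x\in X}\{f(x): g(x):=\mathbb E[G(x,\omega)]\le q\},\tag{1}$$

where $X\subset\mathbb R^k$ is compact, nothing is assumed convex, and $v(q)=+\infty$ if there is no feasible point. Given independent scenarios $\omega_1,\dots,\omega_N$ and a right-hand side $\tilde q$, its sample average approximation is

$$\min_{x\in X}\Big\{f(x): g_N(x):=N^{-1}\sum_{n=1}^N G(x,\omega_n)\le\tilde q\Big\}.\tag{2}$$

We call $x$ *$\epsilon$-good* if $g(x)\le q$ and $f(x)\le v(q-\epsilon)$. A method *fails* if $v(q-\epsilon)<\infty$ and it does not return an $\epsilon$-good point.

The analysis of Wang and Ahmed [19] gives an $\epsilon$-good point when $N$ is of order $k\epsilon^{-2}\log(1/\epsilon)$. Since (2) is hard to solve at this size, they proposed to keep $N$ moderate and lower $\tilde q$ until the solution passes a test on a much larger sample. On a mixed-integer portfolio problem this gave solutions within 4% of the optimum, while their Lagrangian lower bound left gaps of up to 18.5%. Two questions remain. Why does a small model suffice once its right-hand side is calibrated? Can small models also certify the answer when there is a duality gap?

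In the worst case a small model does not suffice. Even for a Lipschitz expected value objective on the unit ball, every method needs order $k/\epsilon^2$ scenarios [5]. We answer both questions in the smoothed model of Spielman and Teng [16]. An adversary chooses $X$, $f^0$, $G^0$, $q^0$ and the distribution of $\omega$. The instance to be solved is

$$G(x,\omega)=G^0(x,\omega)+\tau\langle z,x\rangle,\qquad q=q^0+\tau z_0,\qquad f(x)=f^0(x)+\theta\tau\langle z,x\rangle,\tag{3}$$

where $(z_0,z)$ is standard normal in $\mathbb R^{1+k}$ and independent of all scenarios, $\tau>0$, and $\theta\ge0$. With $\theta=0$ the objective is untouched. The case $\theta=1$ arises when mean returns are estimated from normal data.

Suppose for illustration that $X$ lies in the unit ball, the noise has unit Lipschitz modulus and variance, and the confidence level is fixed. Probabilities include the perturbation. We prove the following.

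- With a calibrated right-hand side, $N=O(\sqrt k/(\tau\epsilon))$ scenarios suffice. With a fixed one, $N=O(\sqrt k/(\tau\epsilon)+\epsilon^{-2})$ suffice (Theorem 2).
- For large $k$ and small $\epsilon$, no method improves on either bound. The first is unimprovable even with exponentially many exact evaluations of $g$ (Theorem 3).
- Solving $O(\log\log(1/\epsilon))$ models of size $O(\sqrt k/(\tau\epsilon))$ yields statistical bounds with $v(q+\epsilon)\le \mathrm{LB}\le v(q)\le \mathrm{UB}\le v(q-\epsilon)$, provided $v(q-\epsilon)<\infty$. Samples of size $\epsilon^{-2}$ are used only to evaluate single points (Theorem 4).

The main step is an isolation inequality (Theorem 1). It states that the decisions which are at least as cheap as the optimum, and violate the constraint by at most $t$, have Gaussian width of order at most $\sqrt t$ in probability.

Several lines of work have sharpened the analysis of SAA. Oliveira and Thompson [13] allow heavy tails in stochastic constraints and localize their bounds for convex problems. For convex objectives, Carmon, Livni and Yehudayoff [4] obtain $\tilde O(k/\epsilon+\epsilon^{-2})$, and Liu and Tong [10] remove the entropy term. Faster rates are known under strong convexity [10] or favorable local geometry [20]. With integer variables, even strong convexity does not give them [5]. Lam and Qian [8] study validation along a path of solutions, but measure optimality within that path. The confidence bounds of Guigues, Juditsky and Nemirovski [7] require convexity.

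The closest precedents for Theorem 1 are the isolation lemma [11] and the loser gap bounds of Beier and Vöcking [3] and Röglin and Vöcking [14], all of which rely on integrality. Generic second-order growth is known in qualitative form for smooth [17] and semialgebraic [6] problems. Theorem 1 needs none of these structures and has an explicit constant. To our knowledge, Theorem 2 is the first finite-sample bound of order $1/\epsilon$ for (1) without a convexity, growth or discreteness assumption.

Section 2 proves the convergence results, shows that they are sharp, and extends them to CVaR constraints. Section 3 gives the validation scheme. Section 4 applies it to the portfolio model of [19], and Section 5 concludes.

## 2 Convergence Results

Throughout, $C$ and $c$ are positive absolute constants whose values may change, $\|\cdot\|$ is the Euclidean norm, and $\zeta$ is a standard normal vector independent of everything else. The Gaussian width of $S\subseteq X$ is $W(S):=\mathbb E_\zeta\sup_{x\in S}\langle\zeta,x\rangle$, with $W(\emptyset)=0$. Put

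$$R:=\max_{x\in X}\|x\|,\qquad m(\zeta):=\max_{x\in X}|\langle\zeta,x\rangle|,\qquad w:=R^2+\mathbb E\,m(\zeta).$$

If $X$ lies in the unit ball, then $w\le1+\sqrt k$.

For a function $Y$ on $X$, let $\operatorname{osc}(Y,S):=\sup_{x,y\in S}|Y(x)-Y(y)|$, with value $0$ for empty $S$. A continuous random function $Y$, not necessarily centered, is *$K$-subgaussian* if

$$\Pr\{|Y(x)-Y(y)|>uK\|x-y\|\}\le2e^{-u^2/2}\quad\text{for all }x,y\in X,\ u\ge0.$$

For such $Y$, Talagrand's majorizing measure theorem [18, Theorems 8.5.5 and 8.6.1] and the inequality $\operatorname{diam}S\le\sqrt{2\pi}\,W(S)$ give

$$\Pr\{\operatorname{osc}(Y,S)>C(1+u)KW(S)\}\le2e^{-u^2}\quad\text{for all }S\subseteq X,\ u\ge0.\tag{4}$$

Ties in cost are broken by a fixed rule. We write $x\preceq y$ if $(f(x),x_1,\dots,x_k)$ is lexicographically at most $(f(y),y_1,\dots,y_k)$. *The solution* of a problem is its least feasible point in this order. Solutions depend measurably on the data, and the suprema below are measurable after completing the probability space.

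### 2.1 An Isolation Inequality

This subsection uses only one assumption.

- (C1) $X$ is nonempty and compact, and $f^0$ and $g^0:=g-\tau\langle z,\cdot\rangle$ are continuous on $X$.

Let $x^*(b)$ be the solution of (1) with right-hand side $b$. For $t\ge0$ define

$$S_t(b):=\{x\in X: x\preceq x^*(b),\ g(x)\le b+t\}.$$

If $v(b)=\infty$, the condition $x\preceq x^*(b)$ is dropped.

**Theorem 1** *Suppose (C1) holds, and let $b$ be $q$ plus a deterministic constant. For all $t,u>0$,*

$$\Pr\{W(S_t(b))\ge u\}\le\frac{12\,w\,t}{\tau u^2}.$$

For a perturbed objective over a fixed set, an estimate of this kind can be obtained by Gaussian smoothing of a maximum, as in [1]. Here the set of competitors $\{x\preceq x^*(b)\}$ itself depends on the perturbation. We handle this by comparing two exchangeable instances.

After shifting $q^0$ and dividing $f$, $g$, $q$ and $t$ by $\tau$, we may assume $b=q$ and $\tau=1$. Adjoin to $X$ a dummy decision $\dagger$ that is last in the order, with $g(\dagger)=-\infty$ and $\langle\cdot,\dagger\rangle=0$. Every instance then has a solution $x^*$ in $\bar X:=X\cup\{\dagger\}$.

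Define a cost difference $d$ on $\bar X$ as follows. Set $d(x,x)=0$. If $\theta>0$ and $x,y\in X$, set $d(y,x)=(f(y)-f(x))/\theta$. In all remaining cases set $d(y,x)=-\infty$ if $y\prec x$ and $d(y,x)=+\infty$ if $x\prec y$. In those cases the order of $x$ and $y$ does not depend on $z$. Three properties follow directly.

- (a) If $y\preceq x$, then $d(y,x)\le0\le d(x,y)$.
- (b) If $d(x_1,x_2)\le s_1$ and $d(x_2,x_3)\le s_2$ for real $s_1,s_2$, then $d(x_1,x_3)\le s_1+s_2$.
- (c) If $z$ is replaced by $z'$ and $e(y):=\langle z'-z,y\rangle$, then $g$ becomes $g'=g+e$, and $d$ becomes $d'(y,x)=d(y,x)+e(y)-e(x)$.

For the instance $(z,q)$ put

$$p(y):=\max\{g(y)-q,\ d(y,x^*)\},\qquad D(z,z',q):=\inf_{y\in\bar X}\{p(y)+e(y)\}.$$

By (a), we have $p\ge0$, $p(x^*)=0$, and $p\le t$ on $S_t(q)$. In particular $-m(z'-z)\le D(z,z',q)\le e(x^*)$.

**Lemma 1** *If $D(z,z',q)<-s$, then $D(z',z,q-s)\ge s$.*

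**Proof.** Let primes refer to the instance $(z',q-s)$, and let $x$ and $x'$ be the solutions of the two instances. If the claim is false, there are $y,y'\in\bar X$ with

$$p(y)+e(y)<-s,\qquad p'(y')-e(y')<s.$$

The first inequality gives $g'(y)<q-s$. Hence $y$ is feasible in the primed instance, and $d'(x',y)\le0$. The second gives $g(y')<q$, so $d(x,y')\le0$. They also give $d(y,x)<-s-e(y)$ and $d'(y',x')<s+e(y')$. By (c), these four facts read

$$d(x,y')\le0,\quad d(y',x')<s+e(x'),\quad d(x',y)\le e(y)-e(x'),\quad d(y,x)<-s-e(y).$$

The right-hand sides sum to zero and two of the inequalities are strict. Property (b) yields $d(x,x)<0$, a contradiction. $\square$

**Proof of Theorem 1.** For $\eta>0$ define

$$B(\eta):=\mathbb E_\zeta\sup_{y\in\bar X}\{\eta\langle\zeta,y\rangle-p(y)\}.$$

Taking $y=x^*$ shows $B(\eta)\ge0$. Restricting $y$ to $S_t(q)$ shows $B(\eta)\ge\eta W(S_t(q))-t$. We claim that

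$$\mathbb E B(\eta)\le3w\eta^2.\tag{5}$$

The theorem follows from (5) with $\eta=2t/u$, since Markov's inequality gives

$$\Pr\{W(S_t(q))\ge u\}\le\Pr\{B(\eta)\ge t\}\le12wt/u^2.$$

For $\eta>1$, (5) follows from $B(\eta)\le\eta\,\mathbb Em(\zeta)$. Let $\eta\le1$ and $z':=\sqrt{1-\eta^2}\,z+\eta\zeta$. The pair $(z,z')$ is exchangeable and independent of $q$, and

$$|e(y)-\eta\langle\zeta,y\rangle|\le\eta^2m(z)\quad\text{for all }y\in\bar X.\tag{6}$$

Write $D=D(z,z',q)$, and let $\chi$ be the density of $q$. For fixed $b\in\mathbb R$ and $s>0$ put $P(b,s):=\Pr\{D(z,z',b)\ge s\}$. Lemma 1 and exchangeability give $\Pr\{D(z,z',b)<-s\}\le P(b-s,s)$. Therefore

$$\mathbb E[-D]_+\le\int_0^\infty\!\!\int\chi(b+s)P(b,s)\,db\,ds,\qquad \mathbb E[D]_+=\int_0^\infty\!\!\int\chi(b)P(b,s)\,db\,ds.$$

The solution of the instance $(z,b)$ is independent of $\zeta$ and has norm at most $R$. Thus the bound $D\le e(x^*)$ and (6) imply, uniformly in $b$,

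$$P(b,s)\le\Pr\{2\eta RZ\ge s\}+\Pr\{2\eta^2m(z)\ge s\},$$

where $Z$ is a standard normal variable. Moreover $\int[\chi(b+s)-\chi(b)]_+\,db\le\min\{1,s\}$. Subtracting the two integrals, we obtain

$$-\mathbb ED\le\int_0^\infty s\Pr\{2\eta RZ\ge s\}\,ds+\int_0^\infty\Pr\{2\eta^2m(z)\ge s\}\,ds=\eta^2R^2+2\eta^2\,\mathbb Em(z).$$

Finally, (6) and the symmetry of $\zeta$ give $\mathbb EB(\eta)\le-\mathbb ED+\eta^2\mathbb Em(z)$. This proves (5). $\square$

### 2.2 The General Case

Let $\Delta:=g_N-g$. The perturbation cancels in this difference, so $\Delta$ is independent of $(z_0,z)$. We use the following assumptions.

- (C2) The centered function $H(x,\omega):=G(x,\omega)-g(x)$ satisfies $|H(x,\omega)-H(y,\omega)|\le\phi(\omega)\|x-y\|$ on $X$, with $\mathbb E\phi^2\le L^2$.
- (C2′) $\Delta$ is $(L/\sqrt N)$-subgaussian.
- (C3) $\mathbb E\Delta(x)^2\le\sigma^2/N$ for all $x\in X$ and all $N$.

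Either of (C2) and (C2′) will suffice. For sample averages, (C3) says that $\operatorname{Var}G(x,\omega)\le\sigma^2$. The hypotheses of [19] imply (C2) and (C3), but no moment generating function is needed here.

Fix $\epsilon>0$ and put $\psi(t):=\epsilon^{1/3}t^{2/3}/12$. Note that $\epsilon/12\le\psi(t)\le t/12$ for $t\ge\epsilon$.

**Lemma 2** *Suppose (C1) holds and $b$ is as in Theorem 1. Let $Y$ be independent of the perturbation. Suppose that $Y$ is $K$-subgaussian, or that $Y=\Delta$, (C2) holds and $K=L/\sqrt N$. Then, with probability at least $1-CwK^2/(\tau\epsilon)$,*

$$\operatorname{osc}(Y,S_t(b))\le\psi(t)/2\quad\text{for all }t\ge\epsilon.$$

**Proof.** We first find a random variable $V\ge0$ with $\mathbb EV^2\le CK^2$ such that, for every fixed $S\subseteq X$ and $s\ge0$,

$$\mathbb E[\operatorname{osc}(Y,S)-s]_+\le\mathbb E[VW(S)-s]_+.\tag{7}$$

Let $\Xi$ be an independent variable with $\Pr\{\Xi>1+u\}=\min\{1,2e^{-u^2}\}$ for $u\ge0$. In the subgaussian case, (4) gives (7) with $V=CK\Xi$.

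Under (C2), let $Y'(x):=2N^{-1}\sum_n\varepsilon_nH(x,\omega_n)$, where the $\varepsilon_n$ are independent random signs. By symmetrization [9, Lemma 6.3], the left side of (7) is at most $\mathbb E[\operatorname{osc}(Y',S)-s]_+$. Given the scenarios, Hoeffding's inequality shows that $Y'$ is $K'$-subgaussian with $K'=2N^{-1}(\sum_n\phi(\omega_n)^2)^{1/2}$. Since $\mathbb E[(K')^2]\le4K^2$, we may take $V=CK'\Xi$.

Take $V$ independent of the perturbation, and apply (7) conditionally with $S=S_t(b)$. Theorem 1 gives

$$\Pr\{\operatorname{osc}(Y,S_t(b))>s\}\le\frac2s\,\mathbb E\Big[VW(S_t(b))-\frac s2\Big]_+\le\frac2s\int_{s/2}^\infty\frac{12wt\,\mathbb EV^2}{\tau u^2}\,du\le\frac{CwK^2t}{\tau s^2}.$$

For $t=2^{j+1}\epsilon$ and $s=\psi(2^j\epsilon)/2$, the right side is $C2^{-j/3}wK^2/(\tau\epsilon)$. Summing over $j\ge0$ proves the lemma, because $S_t(b)$ and $\psi(t)$ both increase with $t$. $\square$

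From now on $b:=q-\epsilon$, $S_t:=S_t(b)$, and $x^\circ:=x^*(b)$ when $v(b)<\infty$. Let $\mathcal E$ be the event

$$\operatorname{osc}(\Delta,S_t)\le\psi(t)\quad\text{for all }t\ge\epsilon.\tag{8}$$

**Theorem 2** *Suppose (C1) and one of (C2), (C2′) hold in the model (3).*

*(i) Calibrated right-hand side. With probability at least $1-CwL^2/(\tau\epsilon N)$, either $v(q-\epsilon)=\infty$, or the solution of (2) is $\epsilon$-good for every*

$$\tilde q\in\big[\,q-\epsilon+\Delta(x^\circ),\ q-\epsilon/4+\Delta(x^\circ)\,\big].$$

*(ii) Fixed right-hand side. If (C3) also holds, then (2) with $\tilde q=q-\epsilon/2$ fails with probability at most $\beta$ whenever*

$$N\ge\frac C\beta\Big(\frac{wL^2}{\tau\epsilon}+\frac{\sigma^2}{\epsilon^2}\Big).$$

**Proof.** By Lemma 2, $\mathcal E$ has at least the probability stated in (i). Assume $\mathcal E$ and $v(b)<\infty$, and take $\tilde q$ in the interval. Then $g_N(x^\circ)\le b+\Delta(x^\circ)\le\tilde q$, so the solution $\tilde x$ of (2) satisfies $\tilde x\preceq x^\circ$. In particular $f(\tilde x)\le v(b)$.

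Let $h:=g(\tilde x)-b$. If $h>\epsilon$, then $\tilde x$ and $x^\circ$ both lie in $S_h$, and

$$h\le\tfrac34\epsilon+\Delta(x^\circ)-\Delta(\tilde x)\le\tfrac34h+\tfrac1{12}h,$$

which is impossible. Hence $g(\tilde x)\le q$, proving (i).

The interval contains $q-\epsilon/2$ whenever $|\Delta(x^\circ)|\le\epsilon/4$. Since $x^\circ$ is independent of the sample, this condition is violated with probability at most $16\sigma^2/(N\epsilon^2)$. This gives (ii). $\square$

The term of order $\epsilon^{-2}$ is thus spent on estimating the single number $\Delta(x^\circ)$. Section 3 moves this task out of the optimization model.

If distinct points of $X$ are at least $r$ apart, more is true. On the event in the proof, $\tilde x$ and $x^*(q)$ both lie in $S_\epsilon$, and a set with two points has width at least $r/\sqrt{2\pi}$. By Theorem 1, $\tilde x$ is therefore the exact solution of (1), outside a further event of probability at most $24\pi w\epsilon/(\tau r^2)$.

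### 2.3 Optimality of the Sample Size

In this subsection a *method* is any randomized procedure that knows $X$, $f$, $G$ and the perturbation. It learns about the distribution of $\omega$ only from $N$ scenarios and, where allowed, from adaptively chosen evaluations of $g$.

**Theorem 3** *There are absolute constants $c$ and $k_0$ with the following property. In each case below, every method fails with probability at least $1/3$ on some instance of (3) with $\theta=0$ and $X$ in the unit ball of $\mathbb R^k$ that satisfies (C1), (C2) and (C3) with $L=\sigma=1$.*

*(i) $k\ge k_0$, $\epsilon\le c\min\{\tau\sqrt k,\,1/(\tau\sqrt k)\}$, and the method uses $N\le c\sqrt k/(\tau\epsilon)$ scenarios and at most $2^{k/5}$ exact evaluations of $g$.*

*(ii) The method uses $N\le1/(25\epsilon^2)$ scenarios and no evaluations.*

**Proof.** (i) Put

$$n=k-1,\qquad a=8\tau\sqrt n,\qquad r=\sqrt{\epsilon/a},\qquad\gamma=54\sqrt{a\epsilon}.$$

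For small $c$ we have $r\le1/16$ and $\gamma\le1/4$. Let $\mathcal N$ be a maximal $r$-separated subset of the ball of radius $1/2$ in $\mathbb R^n$. Mark each point of $\mathcal N$ independently with probability $2^{-n}$, before the perturbation is drawn. It suffices to bound the failure probability averaged over the marks.

A scenario consists of independent Bernoulli variables $\omega_u$, $u\in\mathcal N$, with mean $1/2-\gamma$ at marked points and $1/2$ elsewhere. Let

$$X=\mathcal N\times[-\tfrac12,\tfrac12],\qquad f(u,y)=y,\qquad G^0((u,y),\omega)=a\|u\|^2-ay+\tfrac r2(\omega_u-\tfrac12),\qquad q^0=0.$$

The centered function $H$ does not depend on $y$ and is at most $r/2$ in absolute value. Hence (C2) and (C3) hold with $L=\sigma=1$.

Write $z=(\bar z,z_k)$, $u_z=-\tau\bar z/(2a)$ and $a'=a-\tau z_k$. Then

$$g(u,y)=F(u)-a\|u_z\|^2-a'y,\qquad F(u):=a\|u-u_z\|^2-27\epsilon\,\mathbf 1\{u\text{ is marked}\}.$$

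With probability tending to one as $n\to\infty$, we have $\|\bar z\|\le2\sqrt n$ and $|z_0|,|z_k|\le\sqrt n$. In that case $\|u_z\|\le1/8$, $|q|\le a/8$ and $a'\ge7a/8$. The balls of radius $r$ around $\mathcal N$ cover the ball of radius $4r$ around $u_z$, so at least $4^n$ points of $\mathcal N$ lie within $5r$ of $u_z$. One of them is marked, except with probability at most $\exp(-2^n)$. Then $-27\epsilon\le\min F\le-2\epsilon$.

On these events, since $\epsilon\le a/256$, the number $(\min F+\epsilon-a\|u_z\|^2-q)/a'$ lies in $[-\frac12,\frac12]$ and equals $v(q-\epsilon)$. An $\epsilon$-good point therefore has $F(u)\le\min F+\epsilon<0$. Its component $u$ must be a marked point of $U:=\{u\in\mathcal N:\|u-u_z\|\le6r\}$. Comparing volumes gives $|U|\le13^n$.

It remains to show that such a point is unlikely to be found. Given the perturbation and the scenarios, the marks are independent, and $u$ is marked with probability

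$$\pi_u=\frac{2^{-n}\Lambda_u}{1-2^{-n}+2^{-n}\Lambda_u},$$

where $\Lambda_u$ is the likelihood ratio of the $N$ observations at $u$. The denominator is at least $1/2$. It is also the marginal density of these observations with respect to their unmarked law $\mathbb P_0$. Hence

$$\mathbb E\pi_u^8\le2^{8(1-n)}\,\mathbb E_0\Lambda_u^8\le2^{8(1-n)}\cosh(16\gamma)^N\le2^{8(1-n)}e^{128\gamma^2N}.$$

For small $c$ we have $128\gamma^2N\le n$, and so

$$\mathbb E\max_{u\in U}\pi_u\le13^{n/8}\,2^{1-n}e^{n/8}\le2^{1-n/2}e^{n/8}.$$

An evaluation of $g$ reveals one mark and leaves the conditional law of the others unchanged. Counting the output as one more evaluation, the method inspects at most $2^{n/4}$ points when $k$ is large. It finds a marked point of $U$ with probability at most $2^{1-n/4}e^{n/8}$, which tends to zero. This proves (i).

(ii) Take $X=[-1,1]$ on a coordinate axis, $f(y)=y$, $G^0(y,\omega)=\omega-ay$ and $q^0=0$. Let $\omega$ be normal with variance one and mean $\mu\in\{0,2\epsilon\}$. For large $a$, the perturbed slope $a'$ satisfies $a'\ge|q|+3\epsilon$ with probability at least $0.9$. Then $v(q-\epsilon)<\infty$, and $y$ is $\epsilon$-good exactly when $a'y+q\in[\mu,\mu+\epsilon]$.

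The two intervals are disjoint. By Pinsker's inequality, the two laws of the sample are within total variation distance $\epsilon\sqrt N\le1/5$. The failure probability averaged over $\mu$ is therefore at least $0.9\cdot0.4>1/3$. $\square$

### 2.4 CVaR Constrained Problems

For $\alpha\in(0,1)$, now let

$$g(x)=\mathrm{CVaR}_\alpha[G(x,\omega)]:=\min_{t\in\mathbb R}\{t+(1-\alpha)^{-1}\mathbb E[G(x,\omega)-t]_+\},$$

and let $g_N$ be the same expression with a sample average. Adding a constant to a loss adds that constant to its CVaR. Thus $g=g^0+\tau\langle z,\cdot\rangle$ as before, and $\Delta$ is independent of the perturbation. Theorem 2 and Theorem 4 below, under (C2′), use no other property of $g$ and $g_N$. We verify (C2′) in two settings.

- (D1) $G^0(\cdot,\omega)$ is $\ell$-Lipschitz for every $\omega$, and $G^0(x,\cdot)$ is integrable.
- (D2) $G^0(x,\omega)=h(x)+\langle\omega,Ax+a\rangle$, where $\omega$ is standard normal, $h$ is continuous, $\|A\|\le\ell$ and $\alpha\ge1/2$.

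**Proposition 1** *For a CVaR constraint, (C2′) holds with $L=C\ell/(1-\alpha)$ under (D1), and with $L=C\ell/\sqrt{1-\alpha}$ under (D2).*

**Proof.** Put $\bar\alpha=1-\alpha$ and $\nu=\bar\alpha N$. A $K$-subgaussian function plus a deterministic $K$-Lipschitz function is $CK$-subgaussian. We therefore treat $\Delta-\mathbb E\Delta$ and $\mathbb E\Delta$ separately. The empirical CVaR of a loss vector $\xi\in\mathbb R^N$ is

$$\rho(\xi)=\max\Big\{\langle u,\xi\rangle:\ 0\le u_n\le1/\nu,\ \textstyle\sum_nu_n=1\Big\}.$$

*Case (D1).* Fix $x,y$ and let $s=\ell\|x-y\|$. Let $T_j(\xi)$ be the sum of the $j$ largest entries of $\xi$, with $T_0=0$. Then $\nu\rho$ is a convex combination of $T_{\lfloor\nu\rfloor}$ and $T_{\lceil\nu\rceil}$. If $\xi_{-n}$ denotes $\xi$ without its $n$th entry, then for $j\ge1$,

$$T_j(\xi)=T_{j-1}(\xi_{-n})+\max\{\xi_n,\ j\text{th largest entry of }\xi_{-n}\},$$

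where a missing entry counts as $-\infty$. The first term does not involve scenario $n$. The values of the second term at $x$ and at $y$ differ by at most $s$. Replacing one scenario thus changes $g_N(x)-g_N(y)$ by at most $2s/\nu$. By McDiarmid's inequality, $\Delta-\mathbb E\Delta$ is $\ell/(\bar\alpha\sqrt N)$-subgaussian.

Let $Q_x$ be the quantile function of $G^0(x,\omega)$, so that $|Q_x-Q_y|\le s$. We have $\mathbb E\Delta(x)=\int_0^1Q_x\,(\varphi_N-\varphi)$. Here $\varphi=\mathbf 1_{(\alpha,1)}/\bar\alpha$, and $\varphi_N$ is a mixture of the densities of the $N$ uniform order statistics, with weights at most $1/\nu$. These densities sum to $N$, so $\varphi_N\le1/\bar\alpha$. Applying the same representation to a Bernoulli loss gives

$$\int_0^1|\varphi_N-\varphi|=2\int_\alpha^1(\varphi-\varphi_N)=2\,\mathbb E[1-B/\nu]_+\le\nu^{-1/2},$$

where $B$ is binomial with parameters $N$ and $\bar\alpha$. Hence $\mathbb E\Delta$ is $\ell\nu^{-1/2}$-Lipschitz.

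*Case (D2).* We use a theorem of Schechtman [15], in the form of [18, Theorem 11.1.6]. If $\rho$ is positively homogeneous and subadditive with $\rho(\xi)\le K\|\xi\|$, and $\Omega$ is a standard Gaussian matrix, then $y\mapsto\rho(\Omega y)-\mathbb E\rho(\Omega y)$ is $CK$-subgaussian. Our $\rho$ qualifies with $K=\nu^{-1/2}$.

It remains to treat $\mathbb E\Delta(x)=-b_N\|Ax+a\|$, where

$$b_N=\int_{\mathbb R}\Big(\min\{1,\bar F(s)/\bar\alpha\}-\mathbb E\min\{1,\bar F_N(s)/\bar\alpha\}\Big)ds\ge0.$$

Here $\bar F$ is the standard normal survival function and $\bar F_N$ is its empirical version. Let $\bar F(s_\alpha)=\bar\alpha$, so that $s_\alpha\ge0$.

For $s\ge s_\alpha$, the integrand is at most $\mathbb E|\bar F_N-\bar F|/\bar\alpha\le\nu^{-1/2}(\bar F/\bar\alpha)^{1/2}$. For $s<s_\alpha$, it is at most $\mathbb E[1-\bar F_N/\bar F]_+\le\nu^{-1/2}(\bar\alpha(1-\bar F)/\bar F)^{1/2}$. We also have $\bar F(s+u)\le\bar F(s)e^{-u^2/2}$ for $s,u\ge0$. The integrand is therefore at most $\nu^{-1/2}e^{-(s-s_\alpha)^2/4}$ for $s\ge0$, and at most $\nu^{-1/2}e^{-s^2/4}$ for $s<0$. Thus $b_N\le C\nu^{-1/2}$, and $\Delta$ is $C\nu^{-1/2}$-subgaussian as a function of $Ax+a$. $\square$

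Under (D2), comparing $Ax+a$ with the zero vector also gives (C3), with $\sigma^2=C\max_X\|Ax+a\|^2/(1-\alpha)$.

## 3 Validation Scheme

Theorem 2(i) shows that good right-hand sides exist. We now find one and certify the resulting solution.

A Lagrangian bound cannot provide the certificate. For $X=\{0,1\}$, $f(x)=-x$, $g(x)=x$ and $q=1/2$, the optimal value is $0$, while the best Lagrangian bound is $-1/2$. A small perturbation does not close this gap. We instead keep the constraint in the lower bounding problems, anchor it at the candidate, and add a small random linear term. The use of an order statistic follows Nemirovski and Shapiro [12], and the loop of solving and testing follows [19].

Put $\delta:=\epsilon/12$. An *evaluation* at $x$ returns a number $\hat g(x)$, and it is *accurate* if $|\hat g(x)-g(x)|\le\delta$. Let the $j$th evaluation be the median of $\lceil C\log(2j/\beta)\rceil$ independent estimates, each based on $\lceil4\sigma^2/\delta^2\rceil$ fresh scenarios. Under (C3), Chebyshev's and Hoeffding's inequalities show that it is inaccurate with probability at most $\beta/(j(j+1))$. Hence all evaluations are accurate with probability at least $1-\beta$. Recall that $b=q-\epsilon$.

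**Step 0: Initialization.** Draw $N$ scenarios and form $g_N$. Let $\tilde x$ be the solution of $\min_Xf$.

**Step 1: Feasibility test.** Evaluate $\tilde x$ and set $t:=\hat g(\tilde x)-b+\delta$. If $t\le\epsilon$, go to Step 3. Otherwise, if there is a previous value $t_{\rm old}$ and $t>6\psi(t_{\rm old})$, stop without output.

**Step 2: Calibration.** Solve (2) with

$$\tilde q:=b+g_N(\tilde x)-\hat g(\tilde x)+\delta+\psi(t).$$

If it is infeasible, stop without output. Otherwise replace $\tilde x$ by its solution and return to Step 1.

**Step 3: Lower bound.** Let $\kappa:=8L/\sqrt N$. For $i=1,\dots,M$, form $g_N^i$ from $N$ fresh scenarios, draw a standard normal vector $\zeta^i$, and compute

$$\hat l^i:=\min_{x\in X}\big\{f(x):\ \hat g(\tilde x)+g_N^i(x)-g_N^i(\tilde x)+\kappa\langle\zeta^i,x-\tilde x\rangle\le q-2\epsilon+\delta\big\}.$$

Return $\tilde x$ and the $\lceil M/5\rceil$th smallest of these values, denoted $\tilde l$.

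**Theorem 4** *Suppose (C1), (C3) and one of (C2), (C2′) hold, with $L$ and $\sigma$ known.*

*(i) Validity. Fix any value of the perturbation and any $N$. With probability at least $1-\beta-e^{-M/13}$, the scheme either gives no output or returns a pair with*

$$g(\tilde x)\le q,\qquad\tilde l\le v(q-2\epsilon).$$

*(ii) Tightness. In the model (3), with probability at least $1-\beta-CwL^2/(\tau\epsilon N)$, either $v(q-\epsilon)=\infty$, or the scheme returns a pair with*

$$g(\tilde x)\le q,\qquad f(\tilde x)\le v(q-\epsilon)\le\tilde l$$

*after at most $1+\log_{3/2}\big(1+\frac13\log_2(1+\Gamma/\epsilon)\big)$ executions of Step 2, where $\Gamma:=\operatorname{osc}(g,X)$.*

**Proof.** We work on the event that all evaluations are accurate. On entry to Step 3 we then have $g(\tilde x)\le b+t\le q$. Put $\Delta^i:=g_N^i-g$ and $Y^i:=\Delta^i+\kappa\langle\zeta^i,\cdot\rangle$. The constraint in Step 3 reads

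$$g(x)+Y^i(x)-Y^i(\tilde x)\le q-2\epsilon+\delta',\qquad\delta':=g(\tilde x)-\hat g(\tilde x)+\delta\in[0,2\delta].\tag{9}$$

(i) We may assume $v(q-2\epsilon)<\infty$. Condition on everything before Step 3, and let $x'=x^*(q-2\epsilon)$ and $s=\|x'-\tilde x\|$. The point $x'$ satisfies (9) whenever $Y^i(x')\le Y^i(\tilde x)$, which is certain if $s=0$.

Let $s>0$. Under either (C2) or (C2′), the variable $\Delta^i(x')-\Delta^i(\tilde x)$ has root mean square at most $2Ls/\sqrt N=\kappa s/4$. The random linear term contributes an independent centered normal variable with standard deviation $\kappa s$. The standard normal distribution function is $(2\pi)^{-1/2}$-Lipschitz, so

$$\Pr\{Y^i(x')\le Y^i(\tilde x)\}\ge\frac12-\frac1{4\sqrt{2\pi}}\ge\frac25.$$

The events $\{\hat l^i\le v(q-2\epsilon)\}$ are thus conditionally independent, each with probability at least $2/5$. By Hoeffding's inequality, fewer than $M/5$ of them occur with probability at most $e^{-2M/25}\le e^{-M/13}$.

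(ii) Assume $v(b)<\infty$ and the event $\mathcal E$ of (8). We show by induction that $\tilde x\preceq x^\circ$ throughout. This holds at Step 0.

Suppose Step 2 is entered with $\tilde x\preceq x^\circ$ and $t>\epsilon$. Since $g(\tilde x)\le b+t$, both $\tilde x$ and $x^\circ$ lie in $S_t$. Accuracy gives

$$b+\Delta(\tilde x)+\psi(t)\le\tilde q\le b+\Delta(\tilde x)+\psi(t)+2\delta.$$

By (8), $g_N(x^\circ)\le b+\Delta(x^\circ)\le\tilde q$. So the new solution $x^+$ exists and satisfies $x^+\preceq x^\circ$.

Let $h=g(x^+)-b$ and $\bar t=\max\{t,h\}$. Both $\tilde x$ and $x^+$ lie in $S_{\bar t}$, and hence

$$h\le\Delta(\tilde x)-\Delta(x^+)+\psi(t)+2\delta\le4\psi(\bar t)\le\bar t/3.$$

It follows that $\bar t=t$. The next value of $t$ therefore satisfies

$$t^+\le h+2\delta\le6\psi(t)=\tfrac12\,\epsilon\,(t/\epsilon)^{2/3},$$

so the scheme does not stop without output. As long as $t^+>\epsilon$, this bound gives

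$$3<3+\log_2(t^+/\epsilon)\le\tfrac23\big(3+\log_2(t/\epsilon)\big).$$

The first value of $t$ is at most $\Gamma+\epsilon$, which yields the stated number of iterations. On entry to Step 3 we have $\tilde x\in S_\epsilon$ and $f(\tilde x)\le v(b)$.

Call replication $i$ *regular* if $\operatorname{osc}(Y^i,S_t)\le\psi(t)$ for all $t\ge\epsilon$. This event does not involve $\tilde x$. Apply Lemma 2 to $\Delta^i$ and to the $\kappa$-subgaussian function $\kappa\langle\zeta^i,\cdot\rangle$. Each replication is irregular with probability at most $CwL^2/(\tau\epsilon N)$. By Markov's inequality, the probability that at least $M/5$ are irregular is at most five times as large.

Consider a regular replication and a point $y$ with $f(y)<v(b)$. Then $y\prec x^\circ$ and $h:=g(y)-b>0$. Both $y$ and $\tilde x$ lie in $S_{\max\{h,\epsilon\}}$, so

$$g(y)+Y^i(y)-Y^i(\tilde x)\ge b+h-\tfrac1{12}\max\{h,\epsilon\}\ge b-\tfrac\epsilon{12}>q-2\epsilon+2\delta.$$

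Thus $y$ violates (9), and $\hat l^i\ge v(b)$. If fewer than $M/5$ replications are irregular, then $\tilde l\ge v(b)$. $\square$

The inequality $f(\tilde x)\le\tilde l$ can be checked from the output. When it holds, part (i) certifies that $\tilde x$ is feasible and that no decision with slack $2\epsilon$ is cheaper. This certificate does not rely on the perturbation, and the scheme does not use $\tau$.

To bound $v(q)$ itself, take $\mathrm{UB}=f(\tilde x)$, and take $\mathrm{LB}=\tilde l$ from a second run with $q+2\epsilon$ in place of $q$. Let $N\ge CwL^2/(\tau\epsilon\beta)$ and $M\ge13\log(1/\beta)$. Then, with probability at least $1-8\beta$, either $v(q-\epsilon)=\infty$ or

$$v(q+\epsilon)\le\mathrm{LB}\le v(q)\le\mathrm{UB}\le v(q-\epsilon).\tag{10}$$

This interval is also short in terms of cost. Given $z$, the function $v$ is monotone and the density of $q$ is at most $1/(\sqrt{2\pi}\,\tau)$. Hence

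$$\mathbb E\big[(v(q-\epsilon)-v(q+\epsilon))\,\mathbf 1\{v(q-\epsilon)<\infty\}\,\big|\,z\big]\le\frac\epsilon\tau\operatorname{osc}(f,X).$$

## 4 A Portfolio Selection Application

The experiments in [19] concern the model

$$\min_{x\in X}\{-\mu^\top x:\ \mathrm{CVaR}_\alpha[-r^\top x]\le q\},\qquad r\sim N(\mu,\Sigma),\tag{11}$$

where $X$ is a compact subset of the unit simplex in $\mathbb R^n$, defined by cardinality limits and buy-in thresholds. The risk limit $q$ is now deterministic, and $\mu$ and $\Sigma$ are estimated from past returns. We show that the estimation itself supplies the perturbation (3).

Suppose $\mu$ and $\Sigma$ are the sample mean and covariance of $T$ independent observations from $N(\mu_0,\Sigma_0)$, with $\Sigma_0$ positive definite. Let $x_0$ minimize $x^\top\Sigma_0x$ subject only to $\sum_jx_j=1$, and let $s_0^2$ be the minimum. Put $\varrho:=\max_j(\Sigma_0)_{jj}^{1/2}/s_0$, and let $\lambda$ be the largest eigenvalue of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$.

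**Proposition 2** *Let $X$ be any fixed nonempty compact subset of the simplex, and let $\alpha\ge1/2$. Apply the two runs of Section 3 to (11), in the coordinates defined in the proof, with $M\ge13\log(1/\beta)$ and*

$$N\ge\frac{C\lambda s_0\sqrt T\,\big(\varrho^2+\varrho\sqrt{2\log2n}\big)}{(1-\alpha)\,\epsilon\,\beta}.$$

*Conditionally on $\Sigma$, with probability at least $1-8\beta$ over $\mu$ and the samples, either $v(q-\epsilon)=\infty$, or the first run returns a portfolio feasible for (11) and (10) holds.*

**Proof.** For normal data, $\mu$ is independent of $\Sigma$. We may write $\mu=\mu_0-T^{-1/2}\Sigma_0^{1/2}\xi$ with $\xi$ standard normal. Define

$$u(x):=\Sigma_0^{1/2}(x-x_0)/s_0,\qquad u_0:=\Sigma_0^{1/2}x_0/s_0,\qquad\tau:=s_0/\sqrt T.$$

The vector $u_0$ has norm one, and the optimality of $x_0$ gives $u(x)\perp u_0$ on the simplex. Moreover

$$-\mu^\top x=-\mu_0^\top x+\tau\langle\xi,u(x)\rangle+\tau\langle\xi,u_0\rangle.$$

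The last term does not depend on $x$. In the objective it shifts all the values in (10) equally. In the constraint it can be moved to the right-hand side. Thus, in the coordinates $u$, problem (11) has the form (3) with $\theta=1$, with $z_0=-\langle\xi,u_0\rangle$, and with $z$ the projection of $\xi$ onto $u_0^\perp$.

The set $u(X)$ lies in the convex hull of $n$ points of norm at most $\varrho$, so $w\le\varrho^2+\varrho\sqrt{2\log2n}$. Assumption (D2) holds with $A=s_0\Sigma^{1/2}\Sigma_0^{-1/2}$. Hence (C3) holds, and Proposition 1 gives (C2′) with $L^2=C\lambda s_0^2/(1-\alpha)$. The claim now follows from (10). $\square$

The steps of the scheme can be carried out without knowing $\Sigma_0$. Ties may be broken in the original coordinates, since the proofs only need a fixed rule. The random term in Step 3 may be replaced by $C((1-\alpha)N)^{-1/2}\langle\zeta^i,\Sigma^{1/2}(x-\tilde x)\rangle$. The proof of Theorem 4 needs this term to be $O(L/\sqrt N)$-subgaussian, with standard deviation at least four times the root mean square of $\Delta^i(x)-\Delta^i(\tilde x)$. Both conditions hold by the proof of Proposition 1.

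## 5 Conclusions

For Gaussian perturbations of an expected value constraint with Lipschitz noise, the sampling error separates into two parts. One is a single number, which takes order $\epsilon^{-2}$ scenarios to estimate but can be handled outside the optimization model. The other is controlled by order $\epsilon^{-1}$ scenarios inside the model, for any compact decision set and continuous objective. Over subsets of the unit ball, neither term can be reduced in the range covered by Theorem 3. Models of the same size give lower bounds without a duality gap.

The guarantees of accuracy are averaged over the perturbation, depend on the confidence level through $1/\beta$, and assume that the sampled problems are solved exactly. We have not determined the sharp sample size for several constraints or for non-Gaussian perturbations.
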